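\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\nT}[1]{[\![ #1 ]\!]}

\title{Which Delays Are Harmless? A Queueing Characterization of\\ Staleness in Distributed EM and Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

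\begin{document}
\maketitle

\begin{abstract}
Distributed EM and Gibbs sampling update latent variables against stale sufficient statistics, with no step size to compensate. We determine exactly which delay distributions let these algorithms approach a fixed point on every latent variable model, for large numbers of workers in the random delay model of Dai et al.\ (2019). For Gibbs sampling, the delay must be distributed as the waiting time of a single-server queue. For EM, it must be such a waiting time plus an independent delay with non-increasing probabilities. These delays are harmless however large their mean is, with no contraction or high-temperature assumption. Under any other (aperiodic) delay, some model cycles for a time exponential in the number of workers. In particular, no nonzero bounded delay is safe for Gibbs sampling, and a sampler that fails under uniform delays can be repaired by doubling its mean staleness. We also prove a fixed-point guarantee for collapsed Gibbs sampling in Latent Dirichlet Allocation under queueing delays of many data passes.
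\end{abstract}

\section{Introduction}

Large latent variable models are commonly fitted by dividing the data among workers. Each worker updates its own latent variables against a cached copy of the global sufficient statistics, and then broadcasts the change \citep{newman,smola,ssp}. When workers do not wait for one another, their caches are stale. \citet{dai} isolated this effect with a simulation in which every update suffers an independent random delay, and asked whether learning algorithms still converge and by how much they slow down. One of their findings was left unexplained. Gibbs sampling for Latent Dirichlet Allocation (LDA) was unaffected by uniform delays of up to 10 iterations, yet stopped reaching a fixed point at 15.

The usual remedies do not apply to such algorithms. A gradient method can shrink its step size, whereas EM and Gibbs sampling take full steps. An asynchronous iteration is safe if it contracts, but a model with several well-separated modes does not contract. We therefore turn the question around: \emph{for which delay distributions is convergence guaranteed on every model?}

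We answer this question for all delay distributions with finite mean. The answer depends on the shape of the distribution and places no limit on its mean. Gibbs sampling is safe exactly under \emph{queueing} delays, which include the geometric ones (Theorem~\ref{thm:gibbs}). EM is safe under a larger class, which we also identify and which includes the uniform delays (Theorem~\ref{thm:em}). Under uniform or geometric delays, EM converges at every staleness level once the number of workers exceeds a constant that depends only on the conditioning of the model, and its slowdown is linear in the staleness. Outside these classes we construct limit cycles that are reached from a synchronized start and survive the randomness of the system. Uniform and geometric delays, the two distributions simulated by \citet{dai}, thus lie on opposite sides of the boundary for Gibbs sampling. For LDA we give a separate bound for the standard collapsed sampler, with fixed priors and any number of workers (Theorem~\ref{thm:lda}).

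The explanation is an inequality (Lemma~\ref{lem:queue}). Summed along any trajectory, the gradients of a convex function seen through a queueing delay satisfy the same subgradient inequality as fresh gradients, with no error term. Conversely, a dual certificate that rules out cycles turns out to be the balance equation of a queue. Throughout, convergence means approaching a fixed point, the notion at issue in the observation above. We make no claim about mixing to the posterior, which can be slow even without delays.

\section{Related Work}

Classical asynchronous theory identifies problems that tolerate all delays, through contraction conditions \citep{chazan,bt}. Guarantees for unmodified asynchronous Gibbs sampling are similar in kind. They assume generalized diagonal dominance \citep{johnson}, or bounded total influence together with rapid mixing, typically through Dobrushin's condition \citep{desa,ddj}. Within that regime they control bias and mixing, which we do not. \citet{terenin} add a Metropolis correction, and \citet{ihler} bound the error of single steps of distributed LDA.

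Incremental and distributed EM \citep{neal,karimi,dem} retain old E steps, but each newly incorporated E step is analyzed as if computed at the current parameter. This is what makes the free energy of \citet{neal} monotone, and it is what staleness removes. \citet{archambeau} observe that incremental variational LDA tolerates very stale parameters, without a guarantee. Fixed-point methods with unbounded delays \citep{hannah} use nonexpansive maps and damped steps. For SGD, \citet{momentum} showed that geometric delays act as momentum. Our identity \eqref{eq:inverse} extends their inversion of the geometric kernel.

The tools closest to ours come from control theory. Adding shifted subgradient inequalities is the multiplier method of \citet{zames}, and related inequalities hold for the completely positive kernels of \citet{clement}. \citet{kharitenko} turn the absence of a multiplier into a destabilizing nonlinearity by linear programming duality on a cycle, and we use the same idea. To our knowledge, the identification of the admissible delays with queueing laws is new, as are the resulting theorems for EM and Gibbs sampling.

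\section{Methods}

\noindent{\bf Delay Model.} We use the model of \citet{dai} with a general delay law. Let $R$ have law $p=(p_j)_{j\ge0}$ and finite mean $\tau$. Worker $i\in\{1,\dots,P\}$ holds a local statistic $x_{i,t}\in\RR^d$ and a cache $\hat x_{i,t}$ of the global statistic $x_t=\avg_i x_{i,t}$. All caches start at $x_0$. In iteration $t\ge0$, worker $k$ computes $x_{k,t+1}$ and sends $(x_{k,t+1}-x_{k,t})/P$ to every worker $i$, itself included. This update is added to cache $i$ at the start of iteration $t+1+R^t_{k,i}$, where $R^t_{k,i}$ is a fresh independent copy of $R$. The \emph{uniform} delay of level $s$ is uniform on $\{0,\dots,s-1\}$.

\subsection{Models and Algorithms}

Worker $i$ has a finite latent space, a positive probability vector $\rho_i$ on that space, and a statistic $S_i$ with values in $\RR^d$. All three may depend on its data. Given a parameter $\theta$, its latent state has law
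\[
\pi_{i,\theta}(z)=\rho_i(z)\exp\big(\inner{\theta}{S_i(z)}-A_i(\theta)\big).
\]
The penalized log likelihood is $\ell=A-\psi$ on a compact set $\Theta$. Here $A=\avg_iA_i$, and the continuous function $\psi$ collects the log normalizer and the prior. The function $\ell$ may have many local maxima. Define
\[
\Phi(c)=\max_{\theta\in\Theta}\{\inner{\theta}{c}-\psi(\theta)\},
\]
let $M(c)$ be the maximizer (the M step), and let $\EM=M\circ\nabla A$ be the EM map.

\begin{assum}\label{as:model}
We have $\|S_i\|\le1$, and $\|\theta\|\le B$ on $\Theta$. The maximizer $M(c)$ is unique and $L$-Lipschitz on $\RR^d$, with $L\ge1$. The initial statistics are $x_{i,0}=S_i(z_{i,0})$ for fixed states with $\rho_i(z_{i,0})\ge e^{-H}$.
\end{assum}

The condition on $M$ holds if $\Theta$ is convex and $\psi$ is $1/L$-strongly convex. No smallness of $L$ is required. Under Assumption~\ref{as:model}, $\Phi$ is convex, $\nabla\Phi=M$, and each $\nabla A_i$ is $1$-Lipschitz. In iteration $t$, worker $i$ uses the parameter $\theta_{i,t}=M(\hat x_{i,t})$.

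\medskip\noindent{\bf EM} sets $x_{i,t+1}=\nabla A_i(\theta_{i,t})$, the mean of $S_i$ under $\pi_{i,\theta_{i,t}}$.

\medskip\noindent{\bf Gibbs sampling} keeps a latent state $z_{i,t}$, sets $x_{i,t}=S_i(z_{i,t})$, and moves the state by a Markov kernel.

\begin{assum}\label{as:kernel}
The kernel $\G_{i,\theta}$ leaves $\pi_{i,\theta}$ invariant. For some $\kappa>0$ and $L'$, all $z,z'$ and all $\theta,\theta'\in\Theta$,
\[
\TV(\G_{i,\theta}(z,\cdot),\G_{i,\theta}(z',\cdot))\le1-\kappa,\qquad
\TV(\G_{i,\theta}(z,\cdot),\G_{i,\theta'}(z,\cdot))\le L'\|\theta-\theta'\|.
\]
Given the past, the workers move independently, and the law of $z_{i,t+1}$ is within total variation distance $\varepsilon$ of $\G_{i,\theta_{i,t}}(z_{i,t},\cdot)$.
\end{assum}

This assumption concerns one worker at a frozen parameter. A full Gibbs sweep over a finite product space always satisfies it with $\varepsilon=0$. The tolerance $\varepsilon$ allows the worker to draw its parameter at random near $\theta_{i,t}$. For both algorithms we measure the distance from a fixed point by
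\[
\res_{i,t}=\|\theta_{i,t}-\EM(\theta_{i,t})\|+\|\theta_{i,t+1}-\theta_{i,t}\|.
\]

\noindent{\bf LDA} has $N$ tokens, $D$ documents, $W$ words, $K$ topics and priors $\alpha,\beta>0$. We treat it one token at a time. The documents are divided among any number of workers, and the initial assignment is arbitrary. In each step a uniformly random token, in document $d$ and with word $w$, is redrawn by its owner with probabilities proportional to
\[
(n_{dk}+\alpha)\,(n_{wk}+\beta)/(n_k+W\beta),\qquad k=1,\dots,K
\]
\citep{griffiths}. The document counts $n_{dk}$ are local and exact, while $n_{wk}$ and $n_k$ are read from the cache. From each count the owner subtracts the token's current assignment and clips the result to $[0,N]$. The change in the counts is then broadcast with independent delays, measured in steps.

\section{Queueing Delays and Convergence of EM and Gibbs Sampling}

\begin{definition}[Queueing laws]\label{def:queue}
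A law $q$ on $\{0,1,\dots\}$ is a \emph{queueing law} if there are $a_1\ge a_2\ge\dots\ge0$ such that
\[
q_n=\textstyle\sum_{j=1}^n a_jq_{n-j}\qquad\text{for all }n\ge1.
\]
A \emph{smoothed queueing law} is a convolution $u*q$, where $q$ is a queueing law and $u$ is a law with $u_0\ge u_1\ge\cdots$.
\end{definition}

Summing the recursion gives $\sum_ja_j=1-q_0<1$, and every non-increasing nonnegative sequence with sum below one defines such a law. These are the stationary laws of the single-server queue $Q\mapsto\max(Q+X,0)$, with independent integer increments $X\ge-1$ of negative mean. The recursion is its balance equation, with $a_j=\PP(X\ge j)/\PP(X=-1)$; see \citet{asmussen}. Geometric laws are the case $a_2=0$. Since $q_n\ge q_0a_1^n$, the only queueing law whose tail is lighter than every geometric tail is the point mass at zero.

We call $p$ \emph{aperiodic} if the support of $R+1$ has greatest common divisor $1$. For EM this is no restriction. If the divisor is $m$, caches change only at multiples of $m$, and the run is a slowed copy of the run with delay $(R+1)/m-1$.

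\begin{definition}[Cycling]
Give every worker the same model and initial state, independent of $P$. An algorithm \emph{cycles} on this model if there are $\gamma>0$, $t_0$, $n\ge2$ and distinct parameters $\theta^0,\dots,\theta^{n-1}$ such that, for all large $P$,
\[
\PP\big(\theta_{i,t}=\theta^{\,t\bmod n}\text{ for all $i$ and all }t_0\le t\le e^{\gamma P}\big)\ge1-e^{-\gamma P}.
\]
\end{definition}

\begin{thm}[EM]\label{thm:em}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p=u*q$ be a smoothed queueing law and put $\chi=1+u_0\tau$. Under Assumption~\ref{as:model}, if $P\ge16\chi L^4$, then every worker satisfies
\[
\sum_{t=0}^\infty\E\,\res_{i,t}^2\le C\chi(1+\tau),
\]
where $C$ depends only on $B,H,L$. In particular $\res_{i,t}\to0$ almost surely.
\item[(b)] If $p$ is aperiodic and is not a smoothed queueing law, then EM cycles on some model satisfying Assumption~\ref{as:model}.
\end{enumerate}
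\end{thm}

\begin{thm}[Gibbs sampling]\label{thm:gibbs}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be a queueing law and put $\chi=1+p_0\tau$. Under Assumptions~\ref{as:model} and~\ref{as:kernel}, for all $P\ge2$ and $T\ge1$, every worker satisfies
\[
\frac1T\sum_{t<T}\E\,\res_{i,t}^2\le C\chi^2\Big(\frac{1+\tau}{T}+\frac{\tau+d\log P}{P}+\varepsilon^2\Big),
\]
where $C$ depends only on $B,H,L,L',\kappa$.
\item[(b)] If $p$ is not a queueing law, then the systematic-scan Gibbs sampler cycles on some model with two latent variables per worker. Both assumptions hold, with $\varepsilon=0$.
\end{enumerate}
\end{thm}

All proofs are in the Appendix. In each theorem the two conclusions exclude one another, as taking $T=\lfloor e^{\gamma P}\rfloor$ shows. Table~\ref{tbl} lists examples. The cycles are not merely relabelings of a good solution. Unless $R$ is constant, they satisfy $\ell(\EM(\theta^j))\ge\ell(\theta^j)+1$ for every $j$. The Gibbs cycle also persists in fully Bayesian versions of the example, where the parameter is sampled or collapsed out.

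\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Delay law (aperiodic) & EM & Gibbs sampling\\
\midrule
Geometric, or any other queueing law & safe & safe\\
Uniform with $s\ge2$ & safe & can cycle\\
Bounded, non-increasing, $p_0<1$ & safe & can cycle\\
Bounded, with $p_j<p_{j+1}$ for some $j$ & can cycle & can cycle\\
Poisson with mean above $1$, or any law with $p_0=0$ & can cycle & can cycle\\
\bottomrule
\end{tabular}
\caption{\small Consequences of Theorems~\ref{thm:em} and~\ref{thm:gibbs}. ``Safe'' means that part (a) applies.}
\label{tbl}
\end{table}

\noindent{\bf Convergence Slowdown.} For uniform or geometric delays we may take $u=p$ in Theorem~\ref{thm:em}, and then $\chi\le2$. Thus $P\ge32L^4$ workers suffice at every staleness level, and the total squared residual is $O(1+\tau)$. For uniform delays this order cannot be improved (Appendix~\ref{app:em}). For Gibbs sampling under geometric delays we again have $\chi\le2$, so the term in $1/T$ is also linear in $\tau$.

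\medskip\noindent{\bf Effects of More Workers.} \citet{dai} found that more workers amplify the effect of staleness on SGD. Here the statistics are averaged, and more workers average out the randomness of arrivals. This helps under a safe law, and it makes the cycle last longer under an unsafe one.

\medskip\noindent{\bf Repair by Waiting.} A receiver that knows $p$ and the age of an arriving update can hold the update for a random extra time. By quantile coupling, it can produce any delay law that stochastically dominates $p$. No worker has to block.

\begin{cor}\label{cor:wait}
If $p_0>0$, holding updates can turn $p$ into a queueing law of finite mean, to which Theorems~\ref{thm:em}(a) and~\ref{thm:gibbs}(a) apply. For uniform delays, the geometric law with twice the mean will do.
\end{cor}

\noindent{\bf LDA.} With fixed priors, the constants in Assumption~\ref{as:model} would deteriorate as the corpus grows, so LDA needs its own argument. Let $y_{i,t}$ be the distribution from which the current topic of token $i$ was drawn (a point mass at $t=0$), and let $i_t$ be the token redrawn in step $t$. At a fixed point, each token is redrawn from the same distribution as last time.

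\begin{thm}[LDA]\label{thm:lda}
Let the delay follow a queueing law with a mean of $\tau$ data passes, that is, $\tau N$ steps. Put $\Lambda=1+\log(1+N/\min\{\alpha,\beta,1\})$. For every corpus, every number of workers and every integer $T\ge1+\tau$,
\[
\frac1{TN}\sum_{t<TN}\E\,\KL\big(y_{i_t,t}\,\|\,y_{i_t,t+1}\big)\;\le\;\delta:=\frac{3\log K}{T}+48K\Lambda^2\Big(\frac{(1+\tau)(D+W)}{N}\Big)^{1/5}.
\]
If $\delta\le1$, then on average over these steps the word--topic table is within expected $\ell_1$ distance $O((1+\tau)\sqrt\delta\,N)$ of any given worker's cache. It is equally close to the expected table obtained by redrawing all tokens from their present sampling distributions.
\end{thm}

The first term of $\delta$ does not depend on the corpus, the priors or the staleness. The second accounts for sampling noise, and we have not optimized it. For fixed $K,\alpha,\beta$ it vanishes whenever $(1+\tau)(D+W)\le N^{1-\Omega(1)}$.

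\section{Coherence of Queue-Delayed Gradients}

We now explain where queues come from. Extend each trajectory to negative times by its value at time $0$, and write $(p*x)_t=\sum_jp_jx_{t-j}$. Up to noise, every cache equals $c_t=(p*x)_t$, so the workers use the delayed gradient $\theta_t=\nabla\Phi(c_t)$. Every local update climbs the linear function $\inner{\theta_t}{\cdot}$ plus an entropy. The entropy is bounded, so the system can keep moving only if the total gain $\sum_t\inner{\theta_t}{x_{t+1}-x_t}$ is unbounded. Without delay, convexity bounds this gain by the increase of $\Phi$. Queueing delays preserve that bound exactly.

\begin{lem}\label{lem:queue}
Let $q$ be a queueing law, and let $\Phi$ be convex and differentiable on a convex set containing $y_0,\dots,y_T$. Put $c=q*y$ and $\mathsf D(c',c)=\Phi(c')-\Phi(c)-\inner{\nabla\Phi(c)}{c'-c}\ge0$. Then
\[
\sum_{t<T}\inner{\nabla\Phi(c_t)}{y_{t+1}-y_t}+\frac1{q_0}\sum_{t<T}\mathsf D(c_{t+1},c_t)\le\Phi(y_T)-\Phi(y_0).
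\]
\end{lem}

This plays the role that gradient coherence plays in the analysis of SGD by \citet{dai}. Their condition is assumed at each iteration of a run. Lemma~\ref{lem:queue} holds in sum along every run.

To see how other laws fail, take the uniform delay with $s=2$. Index parameters $j$ and states $v$ by $\ZZ_4$, and give the pair the log weight $g(j-v)$, where $g(0),\dots,g(3)$ equal $0,2,-1,1$. Suppose the workers are in state $t$ at time $t$. Each cache is then an even mixture of states $t$ and $t-1$, and its unique best parameter is $j=t$. Since $g(-1)>g(0)$, the move from state $t$ to state $t+1$ is uphill for that parameter. Every step appears to be an improvement, and the system goes around the ring.

\section{Discussion and Conclusion}

For EM and Gibbs sampling with many workers, whether staleness can prevent convergence is decided by the shape of the delay distribution. Bounding the staleness, as in stale synchronous systems \citep{ssp}, does not by itself give a guarantee for all models. Shaping the delay into a queueing law does, even though it makes updates older.

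Our counterexamples are worst-case models and are not LDA corpora, so we have not identified the cause of the particular failure that \citet{dai} observed. In their runs a data pass takes ten iterations. Under a cyclic scan, $s=10$ is therefore also the last level at which a token's update always arrives before the token is redrawn, and this may be the cause. What we show is that their uniform delays admit no model-independent guarantee at any level $s\ge2$, while geometric delays admit one at every level. Correlated delays, and the exact boundary for a small number of workers, remain open.

\appendix
\section{Appendix}

Write $\Delta f_t=f_{t+1}-f_t$. For a fixed horizon $T$, let $\nT f=(\sum_{t=0}^{T-1}\E\|f_t\|^2)^{1/2}$. The constant $C$ may change from line to line and depends only on the quantities allowed in the theorem being proved.

\subsection{Proof of Lemma~\ref{lem:queue}}

Definition~\ref{def:queue} gives $c_t=q_0y_t+\sum_ja_jc_{t-j}$. Put $b_j=a_j/q_0$. Then $b$ is non-increasing and $1+\sum_jb_j=1/q_0$. Differentiating the generating function of $q$ shows that $\sum_jjb_j$ is the mean of $q$. Solving for $y_t$ gives
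\begin{equation}\label{eq:inverse}
y_t=(\mathcal Ic)_t,\qquad\text{where}\quad(\mathcal If)_t=f_t+\sum_{j\ge1}b_j(f_t-f_{t-j}).
\end{equation}
For any sequence $f$ that is constant at negative times, summation by parts gives
\[
\Delta(\mathcal If)_t=\frac1{q_0}(f_{t+1}-f_t)+\sum_{j\ge1}(b_j-b_{j+1})(f_{t-j}-f_t).
\]
Apply this to $f_t=c_t$ and to $f_t=\Phi(c_t)$. With $F=\mathcal I(\Phi(c))$, we get
\[
\inner{\nabla\Phi(c_t)}{\Delta y_t}=\Delta F_t-\frac1{q_0}\mathsf D(c_{t+1},c_t)-\sum_{j\ge1}(b_j-b_{j+1})\mathsf D(c_{t-j},c_t).
\]
The last sum is nonnegative, and $F_0=\Phi(y_0)$. Using convexity twice,
\[
F_T\le\Phi(c_T)+\sum_jb_j\inner{\nabla\Phi(c_T)}{c_T-c_{T-j}}=\Phi(c_T)+\inner{\nabla\Phi(c_T)}{y_T-c_T}\le\Phi(y_T).
\]
Summing over $t<T$ proves the lemma. \qed

\subsection{Estimates Common to EM and Gibbs Sampling}

Define
\[
c=p*x,\quad\theta_t=M(c_t),\quad\xi_{i,t}=\hat x_{i,t}-c_t,\quad o_t=x_t-\nabla A(\theta_t),\quad Z=\avg_k\nT{\Delta x_k}^2.
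\]
Note that $\|\theta_{i,t}-\theta_t\|\le L\|\xi_{i,t}\|$ and $Z\le4T$.

\begin{lem}\label{lem:noise}
For any delay law and every worker $i$,
\begin{gather}
\E\|\xi_{i,t}\|^2\le\frac{4\tau}P,\qquad\sum_{t\le T}\E\|\xi_{i,t}\|^2\le\frac{\tau Z}P,\qquad\nT{\Delta\xi_i}^2\le\frac ZP,\label{eq:noise}\\
\nT{\res_i}^2\le C\Big(\nT o^2+(1+\tau)^2\nT{\Delta\theta}^2+\tau+\frac{\tau Z}P\Big).\label{eq:res}
\end{gather}
\end{lem}

\begin{proof}
Since $c_t=x_0+\sum_{0\le v<t}\PP(R<t-v)\Delta x_v$, we have
\[
\xi_{i,t}=\frac1P\sum_k\sum_{0\le v<t}\big(\one\{R^v_{k,i}<t-v\}-\PP(R<t-v)\big)\Delta x_{k,v}.
\]
Each delay is drawn independently after the updates of its iteration are computed, so the terms are orthogonal in $L^2$. The indicator has variance at most $\PP(R\ge t-v)$, and $\sum_{j\ge1}\PP(R\ge j)=\tau$. This gives the first two bounds. For $\Delta\xi_{i,t}$ the coefficients are $\one\{R^v_{k,i}=t-v\}-p_{t-v}$ with $v\le t$. Their variances are at most $p_{t-v}$, which gives the third bound.

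Next,
\[
c_t-\nabla A(\theta_t)=\sum_{j\le t}p_j\big(o_{t-j}+\nabla A(\theta_{t-j})-\nabla A(\theta_t)\big)+\PP(R>t)\big(x_0-\nabla A(\theta_t)\big).
\]
Write $\theta_t-\theta_{t-j}$ as a sum of $j$ increments. The triangle inequality then gives $\nT{c-\nabla A(\theta)}\le\nT o+\tau\nT{\Delta\theta}+2\sqrt\tau$. Finally, $\EM$ is $L$-Lipschitz, so
\[
\res_{i,t}\le L\|c_t-\nabla A(\theta_t)\|+\|\Delta\theta_t\|+L(2+L)\|\xi_{i,t}\|+L\|\xi_{i,t+1}\|.
\]
These bounds give \eqref{eq:res}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:em}(a)}\label{app:em}

Let $\nu_{i,0}$ be the point mass at $z_{i,0}$, let $\nu_{i,t+1}=\pi_{i,\theta_{i,t}}$, and put $h_{i,t}=\KL(\nu_{i,t}\|\rho_i)$ and $h_t=\avg_ih_{i,t}$. Thus $h_t\ge0$ and $h_0\le H$. For $v\le t$, the form of $\pi_{i,\theta}$ gives
\[
\inner{\theta_{i,t}}{x_{i,t+1}-x_{i,v}}=h_{i,t+1}-h_{i,v}+\KL(\nu_{i,v}\|\nu_{i,t+1}).
\]
By Pinsker's inequality, the last term is at least $\frac12\|x_{i,t+1}-x_{i,v}\|^2$. Replacing $\theta_{i,t}$ by $\theta_t$ therefore yields
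\[
\inner{\theta_t}{x_{i,t+1}-x_{i,v}}\ge h_{i,t+1}-h_{i,v}+\tfrac14\|x_{i,t+1}-x_{i,v}\|^2-L^2\|\xi_{i,t}\|^2.
\]
Summation by parts shows that $\Delta(u*f)_t=\sum_{j\ge0}(u_j-u_{j+1})(f_{t+1}-f_{t-j})$. These weights are nonnegative and sum to $u_0$. Apply them with $v=t-j$, average over $i$, and use Jensen's inequality. With $y=u*x$,
\[
\inner{\theta_t}{\Delta y_t}\ge\Delta(u*h)_t+\frac{\|\Delta y_t\|^2}{4u_0}-u_0L^2\avg_i\|\xi_{i,t}\|^2.
\]
Since $c=q*y$ and $\Phi$ is $B$-Lipschitz, Lemma~\ref{lem:queue} bounds the sum of the left side over $t<T$ by $2B$. By \eqref{eq:noise},
\begin{equation}\label{eq:Y}
\nT{\Delta c}^2\le\nT{\Delta y}^2\le4u_0\big(2B+H+u_0\tau L^2Z/P\big).
\end{equation}
We have $\|\Delta x_{i,0}\|\le2$, and $\|\Delta x_{i,t}\|\le L\|\Delta c_{t-1}+\Delta\xi_{i,t-1}\|$ for $t\ge1$. Hence
\[
Z\le4+2L^2\nT{\Delta c}^2+\frac{2L^2Z}P\le4+8L^2(2B+H)+\frac{8\chi L^4}PZ.
\]
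The last coefficient is at most $\frac12$, so $Z\le C$ uniformly in $T$. As $u_0\tau\le P$, \eqref{eq:Y} now gives $\nT{\Delta\theta}^2\le Cu_0$. Also $\|o_0\|\le2$ and $\|o_{t+1}\|\le L\avg_i\|\xi_{i,t}\|+\|\Delta\theta_t\|$, so $\nT o^2\le C(1+\tau)$. By \eqref{eq:res},
\[
\nT{\res_i}^2\le C\big(1+\tau+u_0(1+\tau)^2\big)\le C\chi(1+\tau).
\]
Letting $T\to\infty$ completes the proof. \qed

\medskip\noindent{\bf Larger shards.} If a worker holds several independent samples, let $A_i$, $x_{i,t}$ and $h_{i,t}$ be averages over them. By Jensen's inequality the proof is unchanged, so the shard size does not enter.

\medskip\noindent{\bf The linear slowdown is necessary.} Under uniform delays, let $l_t$ be the largest expected path length of a cache up to iteration $t$. A local statistic has expected path length at most $2+Ll_t$, and each of its updates has arrived with probability at most $t/s$. So $l_t\le(t/s)(2+Ll_t)$, which gives $l_t\le4t/s$ for $t\le s/(2L)$. If $\theta_0$ is not a fixed point, the expected residual therefore stays bounded below for $\Omega(s)$ iterations.

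\subsection{Proof of Theorem~\ref{thm:gibbs}(a)}

We may assume $\kappa\le\frac12$. Let $\nu_{i,0}$ be the point mass at $z_{i,0}$, and define the random measures $\nu_{i,t+1}=\nu_{i,t}\G_{i,\theta_t}$. Put
\[
m_t=\avg_i\nu_{i,t}S_i,\qquad h_t=\avg_i\KL(\nu_{i,t}\|\rho_i),\qquad e_t=x_t-m_t,\qquad\eta=\frac{\tau+d\log P}P+\varepsilon^2.
\]

\noindent{\bf Step 1: $\E\|e_t\|^2\le C\eta$.} For $\vartheta\in\Theta^l$ let $f_i^\vartheta=\G_{i,\vartheta_1}\cdots\G_{i,\vartheta_l}S_i$, and let $\osc f$ be the diameter of the range of $f$. Each kernel contracts $\osc$ by the factor $1-\kappa$. Changing one kernel at a time, we get
\begin{equation}\label{eq:osc}
\osc f_i^\vartheta\le2(1-\kappa)^l,\qquad\osc(f_i^\vartheta-f_i^{\vartheta'})\le4lL'(1-\kappa)^{l-1}\max_j\|\vartheta_j-\vartheta'_j\|.
\end{equation}
Telescoping gives
\[
e_t=\sum_{v=1}^t\avg_i\big(\delta_{z_{i,v}}-\G_{i,\theta_{v-1}}(z_{i,v-1},\cdot)\big)f_i^{(\theta_v,\dots,\theta_{t-1})}.
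\]
Let $\mu_{i,v}$ be the conditional law of $z_{i,v}$ given the past, and put $l=t-v$. The $v$-th term has norm at most
\[
\sup_{\vartheta\in\Theta^l}\big\|\avg_i(\delta_{z_{i,v}}-\mu_{i,v})f_i^\vartheta\big\|+2(1-\kappa)^l\big(\varepsilon+LL'\avg_i\|\xi_{i,v-1}\|\big).
\]
For fixed $\vartheta$, the summands inside the supremum are conditionally independent and centered. Take a $1/P$-net of each factor $\Theta$ and a $\frac12$-net of the unit sphere. Their product has at most $(1+2BP)^{dl}5^d$ points. By Hoeffding's inequality, a union bound and \eqref{eq:osc}, the supremum has $L^2$ norm at most
\[
C(1-\kappa)^l\Big(\sqrt{(l+1)d\log P/P}+l/P\Big).
\]
Summing the $L^2$ norms over $l$ and using \eqref{eq:noise} proves the claim.

\medskip\noindent{\bf Step 2: the parameter settles.} The kernel $\G_{i,\theta_t}$ cannot increase relative entropy with respect to $\pi_{i,\theta_t}$. Averaged over $i$, this reads $\inner{\theta_t}{\Delta m_t}\ge\Delta h_t$. Since $e_0=0$ and $\|e_T\|\le2$, summation by parts gives
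\[
\sum_{t<T}\inner{\theta_t}{\Delta x_t}\ge-H-2B-\sum_{t<T}\inner{\Delta\theta_t}{e_{t+1}}.
\]
A convex function with $L$-Lipschitz gradient on $\RR^d$ satisfies $\mathsf D(c',c)\ge\|\nabla\Phi(c')-\nabla\Phi(c)\|^2/(2L)$ \citep[Theorem~2.1.5]{nesterov}. So Lemma~\ref{lem:queue}, with $y=x$ and $q=p$, gives
\[
\frac{\nT{\Delta\theta}^2}{2Lp_0}\le H+4B+\nT{\Delta\theta}\sqrt{CT\eta},\qquad\text{and hence}\qquad\nT{\Delta\theta}^2\le C(p_0+p_0^2T\eta).
\]

\noindent{\bf Step 3: the residual.} Let $\sigma_t=\max_i\|\nu_{i,t}-\pi_{i,\theta_t}\|_1$. Differentiating in $\theta$ shows that $\|\pi_{i,\theta}-\pi_{i,\theta'}\|_1\le\|\theta-\theta'\|$. Therefore $\sigma_{t+1}\le(1-\kappa)\sigma_t+\|\Delta\theta_t\|$, and so $\nT\sigma\le(2+\nT{\Delta\theta})/\kappa$. Insert $\|o_t\|\le\|e_t\|+\sigma_t$ and $Z\le4T$ into \eqref{eq:res}. Since $(1+\tau)p_0\le\chi$, we obtain $\nT{\res_i}^2\le C\chi^2(1+\tau+T\eta)$. \qed

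\subsection{Proof of Theorems~\ref{thm:em}(b) and~\ref{thm:gibbs}(b)}

In the \emph{EM case}, $p$ is aperiodic and is not a smoothed queueing law, and we set $I=\ZZ_n\setminus\{-1\}$. In the \emph{Gibbs case}, $p$ is not a queueing law, and we set $I=\{0\}$.

\begin{lem}\label{lem:dual}
In either case, for all large $n$ there is an injective $g:\ZZ_n\to[-1,1]$ such that
\[
\E g(R+j)<\E g(R)\quad(j\in\ZZ_n\setminus\{0\}),\qquad g(x)<g(-1)\quad(x\in I).
\]
\end{lem}

\begin{proof}
The inequalities are strict and homogeneous, so any real solution can be perturbed and scaled to meet the other requirements. Suppose that for infinitely many $n$ there is no solution. Let $p^n$ be the law of $R\bmod n$. Gordan's theorem states that a finite system of strict homogeneous linear inequalities is infeasible only if a nontrivial nonnegative combination of its linear forms vanishes. So there are $\mu^n_j,\nu_x\ge0$, not all zero, with
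\[
\sum_{j\ne0}\mu^n_j\big(p^n(\cdot-j)-p^n\big)+\sum_{x\in I}\nu_x(\delta_x-\delta_{-1})=0.
\]
If $\mu^n=0$, evaluating at $-1$ gives $\nu=0$. We may therefore normalize $\mu^n$ to be a probability law. Then $\mu^n*p^n\le p^n$ outside $\{-1\}$, with equality outside $I\cup\{-1\}$.

Identify $\ZZ_n$ with the integers in $(-n/2,n/2]$, so that $p^n\to p$ in $\ell_1$. Fix $k$ with $p_k>0$. We have $p_k\mu^n_j\le p^n(j+k)$ unless $j+k\equiv-1$, so the laws $\mu^n$ are tight. A subsequence converges in $\ell_1$ to a law $\mu$ on $\ZZ\setminus\{0\}$ with
\begin{equation}\label{eq:balance}
\mu*p\le p\ \text{ on }\ZZ\setminus\{-1\},\qquad\text{with equality outside $\{-1,0\}$ in the Gibbs case.}
\end{equation}

We show that the smallest point of the support of $\mu$ is $-1$. If $(\mu*p)(-1)=0$, comparing total masses gives $\mu*p=p$. The characteristic function of $\mu$ then equals $1$ near the origin, which forces $\mu=\delta_0$, a contradiction. So the smallest point of the support of $\mu*p$ is $-1$, and that of $\mu$ is $-m$, where $m=1+\min\operatorname{supp}p$. By \eqref{eq:balance}, $k\in\operatorname{supp}p$ implies $k-m\in\operatorname{supp}p\cup\{-1\}$. Iterating shows that $m$ divides $k+1$. In the EM case, aperiodicity gives $m=1$. In the Gibbs case, comparing total masses gives $p_0\ge(\mu*p)(-1)>0$, so again $m=1$.

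Let $X\sim\mu$ be independent of $R$, and put $a_j=\PP(X\ge j)/\mu(-1)$ for $j\ge1$. For $k\ge0$, counting the crossings between $k-1$ and $k$ gives
\[
\sum_{x\ge k}(p-\mu*p)(x)=\PP(R\ge k)-\PP(R+X\ge k)=\mu(-1)\tilde u_k,\qquad\tilde u_k:=p_k-\sum_{j=1}^ka_jp_{k-j}.
\]
By \eqref{eq:balance}, $\tilde u$ is nonnegative and non-increasing. Its sum is $1-\sum_ja_j$, and this is at least $\tilde u_0=p_0>0$. So $a$ defines a queueing law $q$, and $u=\tilde u/q_0$ is a non-increasing law. Taking generating functions in $p=\tilde u+a*p$ gives $p=u*q$. In the Gibbs case $\tilde u_k=0$ for $k\ge1$, so $p=q$. Both conclusions contradict the hypothesis.
\end{proof}

The function $g$ describes a cycle. It remains to enter that cycle from a synchronized start and to show that it survives noise.

\medskip\noindent{\bf Step 1: a table of log weights.} We build a finite table $U(j,v)$, whose rows are parameters and whose columns are states, together with sequences $j_t$ and $v_t$. They will satisfy:
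\begin{itemize}
\item[($*$)] For every $t\ge0$, row $j_t$ is the unique maximizer of the \emph{score} $\E\,U(j,v_{t-R})$, by a margin bounded below uniformly in $t$.
\end{itemize}
In the EM case, let $\Gamma$ be the set of finite sums of values of $R+1$, including $0$. In the Gibbs case, let $\Gamma=\{0,1,\dots\}$. Put $\iota(t)=0$ for $t\le0$ and $\iota(t)=1+\max(\Gamma\cap[0,t-1])$ for $t\ge1$. The set $\Gamma$ contains all large integers, so there is $t_1\ge0$ with $\iota(t)=t$ for $t\ge t_1$. Let $m_0=\min\operatorname{supp}p$ and $\gamma_0=\min_{j\ne0}(\E g(R)-\E g(R+j))$. Choose $t_0>t_1+m_0$ with $8\,\PP(R>t_0-t_1)\le\gamma_0$.

The columns are the \emph{starter} columns $[\iota(t)]$ for $t\le t_0$, and the \emph{ring} columns $\ZZ_n$. Set $v_t=[\iota(t)]$ for $t\le t_0$ and $v_t=t\bmod n$ for $t>t_0$. There are three kinds of rows.

\emph{Starter rows.} In the Gibbs case there is one starter row, used for all $t<t_0$. Its entry is $l$ in column $[l]$ and $0$ in the ring columns.

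In the EM case there is one starter row for each $k\in\Gamma\cap[0,t_0)$, and $j_t=\iota(t+1)-1$ for $t<t_0$. With $\bar\iota_k=\E\,\iota(k-R)$, set
\[
U(k,[l])=e^{\bar\iota_k}(1+l-\bar\iota_k)\ \text{ for }l\le k+1,\qquad U(k,v)=e^{\bar\iota_k}(1-\bar\iota_k)\ \text{ for all other }v.
\]
For $t\ge1$ we have $\iota(t-R)>\iota(t-1-R)$ exactly when $t-1-R\in\Gamma$, and this has positive probability exactly when $t\in\Gamma$. Hence the numbers $\bar\iota_k$ are distinct, and for $t<t_0$ the column $v_{t-R}$ has the law of $v_{k-R}$ with $k=j_t$. At such a time, row $k$ scores $e^{\bar\iota_k}$. Any other starter row $k'$ scores at most $e^{\bar\iota_{k'}}(1+\bar\iota_k-\bar\iota_{k'})<e^{\bar\iota_k}$.

\emph{Ring rows.} These are indexed by $j\in\ZZ_n$, and $j_t=t\bmod n$ for $t\ge t_0$. Let $B_0$ bound the absolute values of the entries in the starter rows. Set $U(j,v)=g(j-v)+b(v)$, where $[l]$ is read as $l\bmod n$ inside $g$, and
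\[
b([l])=-B_0-2\ \ (l<t_0-m_0),\qquad b([l])=B_1\ \ (l\ge t_0-m_0),\qquad b=B_1+3\ \text{ on }\ZZ_n,
\]
with $B_1=(2B_0+4)/p_{m_0}$. For $t<t_0$, every ring row scores at most $-B_0-1$. For $t\ge t_0$, every ring row scores at least $p_{m_0}B_1-B_0-3=B_0+1$. Moreover, for $t\ge t_0$ the score of ring row $j$ is within $2\,\PP(R>t_0-t_1)$ of $\E g(R+j-t)+\E\,b(v_{t-R})$. So row $j_t$ beats the other ring rows by at least $\gamma_0/2$.

\emph{Unused rows.} These serve only to make the cycle non-stationary, and we omit them if $R$ is constant. Otherwise take $n$ so large that $R\bmod n$ is not constant. Then $\PP(v_{t-R}=v)$ is bounded away from $1$, uniformly in $t$ and in the ring column $v$. Let $B_2$ bound the absolute values of all entries so far. For each ring column $v$, add a row with entry $B_2+1$ at $v$, and with its other entries so negative that its score never exceeds $-B_2-1$. This establishes ($*$).

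\medskip\noindent{\bf Step 2: the moves.} We attach to each row a map $f_j$ on columns such that $f_{j_t}(v_t)=v_{t+1}$.

In the EM case, $f_j$ is the constant map to the best column of row $j$. This column is unique. It is $[k+1]$ for starter row $k$, and by Lemma~\ref{lem:dual} it is $j+1$ for ring row $j$.

In the Gibbs case, the starter row sends $[l]$ to $[l+1]$ for $l<t_0$. Ring row $j$ sends ring column $j$, and every starter column, to $j+1$. In all remaining cases $f_j(v)=v$. Every move is uphill: $U(j,f_j(v))>U(j,v)$ whenever $f_j(v)\ne v$.

In both cases, for $t\ge t_0+n$ the composition $f_{j_{t-1}}\circ\dots\circ f_{j_{t-n}}$ is the constant map to $v_t$. In the Gibbs case this is because a state that is out of step waits on the ring until the cycle reaches it.

\medskip\noindent{\bf Step 3: the model.} In the EM case, the latent state $z$ is a column, $\tilde U=U$, and $z^*_t=v_t$. In the Gibbs case, $z=(v,v')$ is a pair of columns, $z_t^*=(v_t,v_t)$, and
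\[
\tilde U(j,(v,v'))=\begin{cases}\frac12\big(U(j,v)+U(j,v')\big)&\text{if }v'\in\{v,f_j(v)\},\\ \min U-1&\text{otherwise.}\end{cases}
\]
A sweep redraws $v'$ given $v$, and then $v$ given $v'$. Since moves are uphill, the unique best $v'$ given $v$ is $f_j(v)$, and the unique best $v$ given $v'$ is $v'$.

Let $\rho_i$ be uniform, let $S_i(z)=S(z)$ be the standard basis vector indexed by $z$, and start every worker at $z_0^*$. For $\lambda,\omega>0$ put
\[
\theta^j=\lambda\tilde U(j,\cdot),\qquad\Theta=\operatorname{conv}\{\theta^j\},\qquad\psi(\theta)=\tfrac\omega2\|\theta\|^2,
\]
where $j$ ranges over all rows. Assumption~\ref{as:model} holds, and so does Assumption~\ref{as:kernel} in the Gibbs case. Let $c_t^*=\E\,S(z^*_{t-R})$. By ($*$), there are $r,\gamma_1>0$, independent of $t$ and $\lambda$, such that
\begin{equation}\label{eq:margin}
\|c-c_t^*\|\le r\quad\Longrightarrow\quad\inner{\theta^{j_t}-\theta^j}{c}\ge\lambda\gamma_1\ \text{ for all }j\ne j_t.
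\end{equation}

Consider the \emph{forced run}, in which every worker uses $\theta^{j_t}$ in iteration $t$, whatever its cache contains. As $\lambda\to\infty$, the EM distribution concentrates on $z^*_{t+1}$. Likewise, a sweep from any state $(v,v')$ ends at $(f_{j_t}(v),f_{j_t}(v))$ with probability tending to one. By Step 2, a sampler is in state $z_t^*$ if its last $\min(t,t_0+n)$ sweeps all do so. We can therefore fix $\lambda$ so large that in the forced run $\|\E x_t-S(z_t^*)\|\le r/2$ for all $t$. Then $\|\E\hat x_{i,t}-c_t^*\|\le r/2$ for all $i$ and $t$.

Next fix $\omega$ so small that the conclusion of \eqref{eq:margin} implies $\inner{c-\omega\theta^{j_t}}{\theta^j-\theta^{j_t}}\le0$ for all $j$. This is the optimality condition for $M(c)=\theta^{j_t}$.

\medskip\noindent{\bf Step 4: persistence.} In the forced run, $\hat x_{i,t}$ is the average over senders $k$ of the independent vectors
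\[
x_{k,t}-\sum_{0\le v<t}\one\{R^v_{k,i}\ge t-v\}\Delta x_{k,v}.
\]
Each has norm at most $1+2J$, where $J$ is a sum of independent indicators with $\E J\le\tau$. Thus $\E e^{2J}\le\exp((e^2-1)\tau)$ uniformly in $t$. Bernstein's inequality for sub-exponential variables, applied in each coordinate, gives
\[
\PP(\|\hat x_{i,t}-c_t^*\|>r)\le2de^{-3\gamma P}
\]
for some $\gamma>0$ independent of $t$ and $P$. The true run, driven by the same randomness, agrees with the forced run until some cache first leaves its ball of radius $r$. A union bound over $i$ and $t\le e^{\gamma P}$ shows that the algorithm cycles. \qed

\medskip\noindent{\bf The cycle is not stationary.} Suppose $R$ is not constant. Since $g$ is injective, ring row $j$ has a unique best column $v$, and it is a ring column. As $\lambda\to\infty$, $\nabla A(\theta^j)$ tends to $S(v)$ in the EM case and to $S((v,v))$ in the Gibbs case. At that point the unused row of $v$ is best by a margin of at least $1$. So for $\lambda$ large and then $\omega$ small, $\EM(\theta^j)$ is the parameter of that row. As there are $d$ latent states, $\ell(\EM(\theta^j))-\ell(\theta^j)\ge\lambda-\log d-\max_\Theta\psi\ge1$.

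\medskip\noindent{\bf Bayesian versions.} Take the joint law proportional to $\prod_i\exp\theta^j(z_i)$ on rows and latent states. An uncollapsed worker draws $j$ with weights $\exp(P\inner{\theta^j}{\hat x_{i,t}})$ before its sweep. A collapsed worker sweeps with weights $\sum_j\exp(P\inner{\theta^j}{\hat x_{i,t}}-\theta^j(z_{i,t})+\theta^j(z))$. By \eqref{eq:margin}, while the cache is in its ball, either move is within $O(e^{-\lambda\gamma_1P})$ of the forced move in total variation. Step 4 therefore applies after decreasing $\gamma$.

\subsection{Proof of Corollary~\ref{cor:wait}}

Choose $m>1/p_0$. For $n\ge1$ put
\[
\bar a_n=\frac m{m-1}\,\E\Big[\Big(1-\frac n{mR}\Big)_+;\ R\ge1\Big].
\]
This sequence is convex and non-increasing, and it is summable because $\tau<\infty$. It satisfies $\bar a_1<1$ and $\bar a_n\ge\PP(R\ge n)$. So $a_n=\bar a_n-\bar a_{n+1}$ defines a queueing law $q$, with finite mean $\sum_n\bar a_n/q_0$. From $q=q_0\delta_0+a*q$ we get $q([n,\infty))\ge\bar a_n$, so $q$ dominates $p$. For uniform delays, the geometric tail $(1-1/s)^n$ is at least $1-n/s$, and the mean of that law is $s-1=2\tau$. \qed

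\subsection{Proof of Theorem~\ref{thm:lda}}

A \emph{cell} $x$ is the index of one of the counts $n_{dk}$, $n_{wk}$ or $n_k$. Its prior $\beta_x$ is $\alpha$, $\beta$ or $W\beta$, respectively. Let $N_x$ be the number of tokens that can contribute to it: the document length $N_d$, the word frequency $N_w$, or $N$. Let $m_{x,t}$ be the soft count, which is the sum of $y_{i,t}(k)$ over those tokens. Put $c_x=m_x$ for document cells and $c_x=p*m_x$ for the other cells. Let $\tilde n_{x,t}$ be the clipped value read in step $t$, and put
\[
\epsilon_{x,t}=\log\frac{\tilde n_{x,t}+\beta_x}{c_{x,t}+\beta_x},\qquad\text{so that }|\epsilon_{x,t}|\le\Lambda.
\]
This quantity matters only when token $i_t$ can contribute to $x$, since otherwise $\Delta m_{x,t}=0$. Sums over $t$ run over $0\le t<TN$.

\medskip\noindent{\bf Step 1: a pathwise inequality.} As functions of $y=(y_i)$, define
\[
\Phi_1=\sum_{d,k}(m_{dk}+\alpha)\log\frac{m_{dk}+\alpha}{N_d/K+\alpha},\qquad
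\Phi_2=\sum_{w,k}(m_{wk}+\beta)\log\frac{m_{wk}+\beta}{m_k+W\beta}.
\]
By the log-sum inequality, both are convex and $0\le\Phi_1\le\sum_{d,k}m_{dk}\log(Km_{dk}/N_d)\le N\log K$. Up to a constant, $\Phi_2$ equals
\[
\sum_{w,k}(m_{wk}+\beta)\log\frac{m_{wk}+\beta}{N_w/K+\beta}-\sum_k(m_k+W\beta)\log\frac{m_k+W\beta}{N/K+W\beta}.
\]
By the same inequality, the first sum is at most $N\log K$, and the second lies between $0$ and the first. So each of $\Phi_1$, $\Phi_2$ and $h(y)=\sum_{i,k}y_i(k)\log y_i(k)$ varies by at most $N\log K$.

Let $i=i_t$. Up to a term that does not depend on $k$, $\log y_{i,t+1}(k)$ is the $(i,k)$ entry of $\nabla\Phi_1(y_t)+\nabla\Phi_2((p*y)_t)$, plus $\epsilon_{dk,t}+\epsilon_{wk,t}-\epsilon_{k,t}$. Also
\[
\KL(y_{i,t}\|y_{i,t+1})=h(y_t)-h(y_{t+1})+\inner{\log y_{i,t+1}}{\Delta y_{i,t}}.
\]
Sum over $t$, using convexity for $\Phi_1$ and Lemma~\ref{lem:queue} for $\Phi_2$. This gives
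\begin{equation}\label{eq:lda}
\sum_t\KL(y_{i_t,t}\|y_{i_t,t+1})\le3N\log K+\sum_x\sum_t|\Delta m_{x,t}|\,|\epsilon_{x,t}|.
\end{equation}

\noindent{\bf Step 2: the noise in one cell.} Fix $x$ with $N_x\ge1$ and drop it from the notation. Given the sequence of chosen tokens, $n_t-m_t$ is a sum of at most $N_x$ martingale differences, one for the latest draw of each token. Hence $\E(n_t-m_t)^2\le N_x/4$, and the same bound holds for $(p*(n-m))_t$. The orthogonality used in Lemma~\ref{lem:noise}, with $\E(\Delta n_v)^2\le N_x/N$, shows that any given worker's cached count differs from $(p*n)_t$ by at most $\tau N_x$ in mean square. Subtracting the token's own assignment changes the count by at most $1$, and clipping cannot move it further from $c_t$. Since $i_t$ is independent of the past,
\begin{equation}\label{eq:var}
\E\big[(\tilde n_t-c_t)^2\mid i_t\big]\le3(1+\tau N_x+N_x/4)\le4(1+\tau)N_x.
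\end{equation}

Let $\zeta=(1+\tau)^{2/5}N_x^{3/5}\ge1$. By Chebyshev's inequality, the steps with $|\tilde n_t-c_t|>\zeta$ contribute at most
\[
\Lambda\cdot TN_x\cdot4(1+\tau)N_x/\zeta^2=4\Lambda T(1+\tau)^{1/5}N_x^{4/5}
\]
to $\E\sum_t|\Delta m_t||\epsilon_t|$. In the other steps, $|\epsilon_t|\le\zeta/(c_t-\zeta)$ if $c_t\ge2\zeta$, and $|\epsilon_t|\le\Lambda$ otherwise. In both cases
\begin{equation}\label{eq:good}
|\epsilon_t|\le\frac{3\Lambda\zeta}{c_t+\zeta}\le3\Lambda\sqrt{\frac\zeta{m_t+\zeta}}\sqrt{\frac{m_t+\zeta}{c_t+\zeta}}.
\end{equation}

\noindent{\bf Step 3: two telescoping bounds.} Put $l_t=\log(m_t+\zeta)$, which varies by at most $\Lambda$. A redrawn token can remove at most its own contribution, so $\E[(\Delta m_t)_-\mid\text{past}]\le m_t/N$. Thus $\E\sum_t(\Delta m_t)_-/(m_t+\zeta)\le T$. Since $|\Delta m_t|\le1\le\zeta$,
\[
(\Delta l_t)_-\le\frac{2(\Delta m_t)_-}{m_t+\zeta},\qquad\frac{(\Delta m_t)_+}{m_t+\zeta}\le2(\Delta l_t)_+.
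\]
Together with $\sum_t(\Delta l_t)_+\le\Lambda+\sum_t(\Delta l_t)_-$, these give
\begin{equation}\label{eq:A}
\E\sum_t\frac{|\Delta m_t|}{m_t+\zeta}\le5T+2\Lambda\le7\Lambda T.
\end{equation}
For a cached cell, \eqref{eq:inverse} and the inequality $1-1/v\le\log v$ give
\[
\frac{m_t+\zeta}{c_t+\zeta}=1+\sum_jb_j\Big(1-\frac{c_{t-j}+\zeta}{c_t+\zeta}\Big)\le1+\sum_jb_j\log\frac{c_t+\zeta}{c_{t-j}+\zeta}.
\]
The sum of the right side over $t$ is at most $TN+\Lambda\sum_jjb_j=TN+\Lambda\tau N\le2\Lambda TN$. For a document cell the ratio is $1$. Since $\E[|\Delta m_t|\mid\text{past}]\le N_x/N$,
\begin{equation}\label{eq:B}
\E\sum_t|\Delta m_t|\frac{m_t+\zeta}{c_t+\zeta}\le2\Lambda TN_x.
\end{equation}

\noindent{\bf Step 4: conclusion.} By \eqref{eq:good}, \eqref{eq:A}, \eqref{eq:B} and the Cauchy--Schwarz inequality, the steps with $|\tilde n_t-c_t|\le\zeta$ contribute at most $3\sqrt{14}\,\Lambda^2T\sqrt{\zeta N_x}$. So the cell contributes at most $16\Lambda^2T(1+\tau)^{1/5}N_x^{4/5}$ to the expectation of \eqref{eq:lda}. By concavity,
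\[
\sum_xN_x^{4/5}\le K(D^{1/5}+W^{1/5}+1)N^{4/5}\le3K(D+W)^{1/5}N^{4/5}.
\]
Dividing \eqref{eq:lda} by $TN$ proves the main bound.

Finally let $\delta\le1$. By Pinsker's inequality, the time average of $\E\|\Delta y_t\|_1$ is at most $\sqrt{2\delta}$. Hence the word--topic tables $m_t$ and $c_t$ differ on average by at most $\tau N\sqrt{2\delta}$. Because $i_t$ is uniform, $m_t$ differs on average by at most $N\sqrt{2\delta}$ from the expected table after redrawing all tokens. By the estimates leading to \eqref{eq:var}, the expected distances from $n_t$ to $m_t$, and from a cache to $c_t$, are at most $2K\sqrt{(1+\tau)WN}\le\delta N$. The triangle inequality completes the proof. \qed

\end{document}
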